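\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorem 1}

\def\vg{{\bm{g}}}
\def\vp{{\bm{p}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vz{{\bm{z}}}
\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}

\title{A Mean Value Proof of Convergence for\\ Scheduled Restart Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduled restart stochastic gradient descent (SRSGD) uses Nesterov's increasing momentum and sets it to zero every $F$ iterations. The main theorem of Wang, Nguyen, Sun, Bertozzi, Baraniuk, and Osher states that, on a smooth nonconvex objective, $K$ iterations with step size $s$ reach an expected squared gradient norm of $O(s+1/(sK))$. Their theorem requires the expected loss to decrease at all but finitely many iterations, and their proof requires bounded gradients. In this paper, we give a shorter proof that needs neither condition. All iterates between two restarts lie in one convex set whose diameter has an explicit bound. A single application of the mean value theorem then shows that the whole cycle obeys the same kind of inequality as one step of plain SGD. The proof covers every restart frequency and every step size in the original theorem, with explicit constants.
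\end{abstract}

\section{Introduction}
A basic task in machine learning is to minimize an average of losses,
\begin{equation}\label{eq:erm}
f(\vw):=\frac1N\sum_{i=1}^N f_i(\vw),\qquad \vw\in\RR^d,
\end{equation}
where $f$ is smooth but need not be convex. Stochastic gradient descent (SGD) takes the steps $\vw^{k+1}=\vw^k-s\vg^k$, where $\vg^k$ is the gradient at $\vw^k$ of the loss on a random mini-batch. Its convergence proof is very short \cite{ghadimi2013}. Smoothness gives
\begin{equation}\label{eq:sgd}
f(\vw^{k+1})\le f(\vw^k)-s\Big(\langle\nabla f(\vw^k),\vg^k\rangle-\frac{sL}{2}\|\vg^k\|^2\Big),
\end{equation}
and one takes expectations and sums over $k$.

Nesterov's increasing momentum \cite{nesterov1983} accelerates gradient descent on convex problems, but it amplifies errors in the gradient \cite{devolder2014}. To use it with mini-batches, Wang et al.\ \cite{wang2020} introduced scheduled restart SGD (SRSGD), which discards the momentum at prescribed times. Their convergence theorem \cite[Theorem~2]{wang2020} gives SRSGD the same rate as SGD.\footnote{All references to statements and proofs in \cite{wang2020} are to the arXiv version.} Its proof first bounds the sum of the squared increments of the iterates. It then combines three smoothness inequalities into a second-order recursion for the expected loss, and sums that recursion under an extra assumption on the trajectory. This leads to the following question:

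\emph{Does the convergence of SRSGD follow from a single inequality like \eqref{eq:sgd}?}

\paragraph{Contributions.}
We show that it does, provided the inequality is written for a full restart cycle. The resulting proof has three advantages:
\begin{itemize}
\item It is \emph{short and elementary}. The cycle inequality takes one use of the mean value theorem, followed by Cauchy--Schwarz. There is no Lyapunov function, no virtual sequence of iterates, and no recursive estimate of the momentum or of the drift within a cycle.
\item It \emph{needs fewer assumptions}. The condition on the trajectory disappears, and bounded variance replaces bounded gradients.
\item It \emph{applies to any momentum coefficients} in $[0,1]$ that are fixed in advance and restart at least once every $F$ iterations.
\end{itemize}
Writing a cycle as a weighted sum of its stochastic gradients is a known device in federated optimization \cite{fednova}. What we add is the mean value argument, which replaces the separate descent and drift estimates that usually follow it.

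\paragraph{Organization.}
Section~\ref{sec:review} recalls SRSGD and the theorem of \cite{wang2020}. Section~\ref{sec:main} states our bound and explains the argument. Section~\ref{sec:analysis} examines the hypotheses, and Section~\ref{sec:related} compares the proof with earlier ones. After some concluding remarks, Appendix~\ref{app:proof} gives the complete proof.

\paragraph{Notation.}
Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm. A differentiable function $f$ is $L$-smooth if $\|\nabla f(\vv)-\nabla f(\vw)\|\le L\|\vv-\vw\|$ for all $\vv,\vw$. We write $f_*:=\inf f$ and $G_k:=\EE\|\nabla f(\vw^k)\|^2$.

\section{Review: Momentum with Scheduled Restart}\label{sec:review}
\subsection{Scheduled Restart SGD (SRSGD)}
Starting from a fixed point $\vv^0=\vw^0$, SRSGD with step size $s>0$ iterates
\begin{equation}\label{eq:srsgd}
\begin{aligned}
\vv^{k+1}&=\vw^k-s\vg^k,\\
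\vw^{k+1}&=\vv^{k+1}+\mu_k(\vv^{k+1}-\vv^k),
\end{aligned}
\end{equation}
where $\mu_k=(k\bmod F)/((k\bmod F)+3)$ and the positive integer $F$ is the restart frequency. We use only that the $\mu_k$ are deterministic and that
\begin{equation}\label{eq:mu}
0\le\mu_k\le1,\qquad \mu_0=0,\qquad\text{any $F$ consecutive $\mu_k$ include a zero.}
\end{equation}
These properties also hold for the restarted Nesterov coefficients in \cite[Appendix~C]{wang2020}.

\subsection{The Known Guarantee and Its Assumptions}
Let $f$ be $L$-smooth and $s\le1/L$. Theorem~2 of \cite{wang2020} states that $\min_{1\le k\le K}G_k=O(s+1/(sK))$ for every fixed $F$, provided that the set
\[
\mathcal A:=\{k\ge1:\EE f(\vw^{k+1})\ge\EE f(\vw^k)\}
\]
is finite. We work under the usual conditions for nonconvex SGD:
\begin{equation}\label{eq:assume}
f_*>-\infty,\qquad
\EE[\vg^k\mid\vg^0,\dots,\vg^{k-1}]=\nabla f(\vw^k),\qquad
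\EE\|\vg^k-\nabla f(\vw^k)\|^2\le\sigma^2.
\end{equation}

\begin{remark}
The conditions \eqref{eq:assume} are not listed in the statement in \cite{wang2020}, but its proof relies on them. That proof uses unbiasedness when it takes expectations, and a lower bound on $f$ when it sums over $k$. (Without a lower bound, a nonconstant linear $f$ would be a counterexample.) Bounded variance is assumed in \cite[Appendix~A]{wang2020}. The proof in \cite[Appendix~C]{wang2020} also applies a uniform gradient bound $R$ to the mini-batch gradients, which implies our variance condition with $\sigma=R$.
\end{remark}

\section{SRSGD, One Cycle at a Time}\label{sec:main}
\subsection{A Cycle as a Single Step}
Let $a,\dots,b$ be the iterations from one restart to the next. The gradient $\vg^j$ enters the iterate with weight $1$, and momentum can only increase this weight. At the end of the cycle it has reached a deterministic value $c_j\in[1,F]$. So the whole cycle stays in the convex set
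\[
\Big\{\vw^a-s\sum_{j=a}^b t_j\vg^j:\ 0\le t_j\le c_j\Big\}.
\]
The mean value theorem expresses $f(\vw^{b+1})-f(\vw^a)$ through the gradient at one point of this set. For each $j$, we replace that point by $\vw^j$, where $\vg^j$ is unbiased. The diameter of the set controls all the resulting errors at once, and we obtain
\begin{equation}\label{eq:cycle}
f(\vw^{b+1})\le f(\vw^a)-s\sum_{j=a}^b c_j\Big(\langle\nabla f(\vw^j),\vg^j\rangle-sLF^2\|\vg^j\|^2\Big).
\end{equation}
Like \eqref{eq:sgd}, this holds for every realization of the mini-batches, and it telescopes.

\subsection{The Convergence Bound}
Summing \eqref{eq:cycle} over the cycles leads to Theorem~\ref{thm:main}, which contains \cite[Theorem~2]{wang2020}. Both \eqref{eq:cycle} and the theorem are proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth, and let the iteration \eqref{eq:srsgd} satisfy \eqref{eq:mu} and \eqref{eq:assume}. For all $F\ge1$, $0<s\le1/L$, and $K\ge1$,
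\begin{equation}\label{eq:main}
\min_{1\le k\le K}\EE\|\nabla f(\vw^k)\|^2\le\frac{f(\vw^0)-f_*}{sK}+4sLF^2\big(\sigma^2+\|\nabla f(\vw^0)\|^2\big).
\end{equation}
In particular, the left side is $O(s+1/(sK))$, and it is at most $\epsilon$ for suitable $s=\Theta(\epsilon)$ and $K=O(1/\epsilon^2)$.
\end{theorem}

\section{Analysis of the Hypotheses}\label{sec:analysis}
\paragraph{Finiteness of $\mathcal A$.}
This condition can fail on the simplest problems. Take $d=1$, $N=2$, $f_{1,2}(w)=(w\pm1)^2/2$, batch size one, and $w^0=0$. Then $f(w)=(w^2+1)/2$ and $g^k=w^k+e_k$, with independent uniform signs $e_k$. The iteration is linear and its coefficients have period $F$. Hence $w^{k+F}$ is the sum of a linear form in $e_0,\dots,e_{F-1}$ and an independent copy of $w^k$, built from $e_F,e_{F+1},\dots$. It follows that $\EE f(w^{k+F})\ge\EE f(w^k)$, so $\mathcal A$ meets every block of $F$ consecutive positive integers. Thus $\mathcal A$ is infinite for every $s$ and $F$, while Theorem~\ref{thm:main} applies with $L=\sigma=1$.

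\paragraph{Role of the Restart Frequency.}
The constant in \cite{wang2020} also depends on $F$. The bound on the increments there contributes a term of order $sLR^2/(1-\max_k\mu_k)^2$, that is, of order $sLF^2R^2$. The second term of \eqref{eq:main} has at most this order. Both bounds are informative only when $sLF^2$ is small, and for $sLF^2>1$ the first iterate already satisfies \eqref{eq:main}. We do not claim that the factor $F^2$ is optimal.

\section{Additional Related Work}\label{sec:related}
The closest technique that we know comes from local SGD. J.~Wang et al.\ \cite{fednova} write a round of local updates as a nonnegative combination of stochastic gradients, and one of their examples is momentum that is reset in each round. Proofs of this type (see also \cite{fradin2025}) expand $f$ at the start of the round, separate the noise from the mean, and rewrite an inner product as squared norms. They then need a further estimate for the drift of the iterates from the starting point. In our proof, the diameter bound does all of this work. The longer route does exploit cancellation in the noise, and so it gives a finer dependence on the weights than \eqref{eq:main}.

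Momentum without restart is usually analyzed through a second sequence that moves like SGD, whose distance from the iterates must then be bounded or absorbed in a Lyapunov function \cite{ghadimi2016,yang2016,liu2020,defazio2020}. A recent example is \cite{wang2026}, whose nonconvex results are for constant parameters. D\'efossez et al.\ \cite{defossez2022} instead unroll a constant momentum and, assuming bounded gradients, compare each stochastic gradient with the true gradient at the point where it was drawn. We use the same comparison.

Measuring progress only at restarts appears in Zhou et al.\ \cite{zhou2020}, for a different accelerated method with exact gradients. Qiu et al.\ \cite{qiu2024} group the iterations of SGD with momentum into time windows to study their asymptotic behavior. Our last step, in which we take expectations and telescope, is the standard SGD argument \cite{ghadimi2013}.

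\section{Conclusions}
A restart cycle of SRSGD satisfies a weighted version of the descent inequality for SGD, and the mean value theorem proves it directly. This yields the convergence theorem of \cite{wang2020} without bounded gradients and without any assumption on the trajectory. Like the original theorem, the bound matches the rate of SGD in $s$ and $K$, and it does not explain the speedup observed in practice. Adaptive restart is not covered, because its weights $c_j$ would depend on the sampled gradients.

\begin{thebibliography}{99}
\bibitem{defazio2020} A.~Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

\bibitem{defossez2022} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022. arXiv:2003.02395.

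\bibitem{devolder2014} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146:37--75, 2014.

\bibitem{fradin2025} A.~Fradin, P.~Richt\'arik, and A.~Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.

\bibitem{ghadimi2013} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{ghadimi2016} S.~Ghadimi and G.~Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. \emph{Mathematical Programming}, 156:59--99, 2016.

\bibitem{liu2020} Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient descent with momentum. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{nesterov1983} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

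\bibitem{qiu2024} J.~Qiu, B.~Ma, and A.~Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv:2405.16954, 2024.

\bibitem{wang2020} B.~Wang, T.~M. Nguyen, T.~Sun, A.~L. Bertozzi, R.~G. Baraniuk, and S.~J. Osher. Scheduled restart momentum for accelerated stochastic gradient descent. arXiv:2002.10583, 2020. Journal version in \emph{SIAM Journal on Imaging Sciences}, 2022.

\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2007.07481.

\bibitem{wang2026} Z.~Wang and A.~Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

\bibitem{yang2016} T.~Yang, Q.~Lin, and Z.~Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

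\bibitem{zhou2020} Y.~Zhou, Z.~Wang, K.~Ji, Y.~Liang, and V.~Tarokh. Proximal gradient algorithm with momentum and flexible parameter restart for nonconvex optimization. arXiv:2002.11582, 2020.
\end{thebibliography}

\appendix
\section{Proof of the Convergence Bound}\label{app:proof}
Cut the sequence of indices $0,1,2,\dots$ after each $k$ with $\mu_k=0$, and call the pieces \emph{cycles}. By \eqref{eq:mu}, the first cycle is $\{0\}$, and every cycle $\{a,\dots,b\}$ has at most $F$ elements. By \eqref{eq:srsgd}, it begins with $\vw^a=\vv^a$. For $a\le j\le b$, define the deterministic weight
\[
c_j:=1+\mu_j+\mu_j\mu_{j+1}+\dots+\mu_j\cdots\mu_b .
\]
Each term lies in $[0,1]$ and the last one is zero, so $1\le c_j\le F$ and $c_0=1$.

\begin{lemma}\label{lem:cycle}
If $f$ is $L$-smooth, then \eqref{eq:cycle} holds for every cycle $\{a,\dots,b\}$ and all vectors $\vg^a,\dots,\vg^b$.
\end{lemma}

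\begin{proof}
In terms of the momentum $\vp^k:=\vw^k-\vv^k$, the iteration reads $\vp^{k+1}=\mu_k(\vp^k-s\vg^k)$ and $\vw^{k+1}=\vw^k-s\vg^k+\vp^{k+1}$. Since $\vp^a=\bm0$, we have $\vp^{k+1}=-s\sum_{j=a}^k\mu_j\cdots\mu_k\,\vg^j$, and hence
\[
\vw^{k+1}=\vw^a-s\sum_{j=a}^k(1+\mu_j+\dots+\mu_j\cdots\mu_k)\,\vg^j,\qquad a\le k\le b.
\]
Thus $\vw^{b+1}=\vw^a-s\sum_jc_j\vg^j$, where sums now run over the cycle. Moreover, $\vw^a,\dots,\vw^{b+1}$ all lie in the convex set $Z:=\{\vw^a-s\sum_jt_j\vg^j:0\le t_j\le c_j\}$, whose diameter is at most $D:=s\sum_jc_j\|\vg^j\|$. By the mean value theorem, there is a $\vz\in Z$ with
\[
f(\vw^{b+1})-f(\vw^a)=-s\sum_jc_j\langle\nabla f(\vz),\vg^j\rangle\le-s\sum_jc_j\langle\nabla f(\vw^j),\vg^j\rangle+LD^2,
\]
where the inequality uses $\|\nabla f(\vz)-\nabla f(\vw^j)\|\le LD$. Finally, $\sum_jc_j\le F^2$, so Cauchy--Schwarz gives $D^2\le s^2F^2\sum_jc_j\|\vg^j\|^2$.
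\end{proof}

\begin{restated}[restated]
Let $f$ be $L$-smooth, assume \eqref{eq:mu} and \eqref{eq:assume}, and let $0<s\le1/L$. Put $\Delta:=f(\vw^0)-f_*$ and $\rho:=sLF^2$. Then, for every $K\ge1$,
\[
\min_{1\le k\le K}G_k\le\frac{\Delta}{sK}+4\rho\,(\sigma^2+G_0).
\]
\end{restated}

\begin{proof}
By \eqref{eq:assume}, $\EE\langle\nabla f(\vw^j),\vg^j\rangle=G_j$ and $\EE\|\vg^j\|^2\le G_j+\sigma^2$.\footnote{All expectations are finite: by induction the iterates and the $\vg^j$ are square integrable, and an $L$-smooth function grows at most quadratically.} Since $\vw^1=\vw^0-s\vg^0$ and $sL\le1$, we have $\|\nabla f(\vw^1)\|\le\|\nabla f(\vw^0)\|+\|\vg^0\|$, and so
\begin{equation}\label{eq:first}
G_1\le4G_0+2\sigma^2 .
\end{equation}
This proves the claim if $\rho>1$, so let $\rho\le1$.

We may set $\mu_K=0$, as this preserves \eqref{eq:mu} and does not change $\vw^0,\dots,\vw^K$. Then $\{0,\dots,K\}$ is a union of cycles. Sum the inequality of Lemma~\ref{lem:cycle} over them, use $f(\vw^{K+1})\ge f_*$, and take expectations:
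\[
\sum_{j=0}^Kc_j\big((1-\rho)G_j-\rho\sigma^2\big)\le\frac{\Delta}{s}.
\]
The term $j=0$ is at least $-\rho\sigma^2$, and $c_1+\dots+c_K\ge K$. Hence some $j\in\{1,\dots,K\}$ satisfies
\[
(1-\rho)G_j-\rho\sigma^2\le\frac1K\Big(\frac{\Delta}{s}+\rho\sigma^2\Big).
\]
A minimum is at most any convex combination, so
\[
\min_{1\le k\le K}G_k\le(1-\rho)G_j+\rho\,G_1\le\frac{\Delta}{sK}+\rho\,(2\sigma^2+G_1),
\]
and \eqref{eq:first} completes the proof.
\end{proof}

\end{document}
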